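\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1in,right=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\ve}{\boldsymbol e}
\newcommand{\vg}{\boldsymbol g}
\newcommand{\vu}{\boldsymbol u}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\vw}{\boldsymbol w}
\newcommand{\vx}{\boldsymbol x}
\newcommand{\vy}{\boldsymbol y}
\newcommand{\vz}{\boldsymbol z}
\newcommand{\one}{\mathbf 1}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mG}{\mathbf G}
\newcommand{\mI}{\mathbf I}
\newcommand{\mN}{\mathbf N}
\newcommand{\mP}{\mathbf P}
\newcommand{\mPhi}{\boldsymbol\Phi}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

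\title[Critical overlap of the divide-and-conquer algorithm]{The Critical Overlap of the Divide-and-Conquer Algorithm for Distributed Optimization on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The divide-and-conquer algorithm of Emirov, Song and Sun minimizes a strongly convex sum of local functions on a graph by solving subproblems with overlap $R$. For Beurling dimension $d$, neighboring radius $m$ and condition number $\kappa$, their theorem gives convergence once $R$ exceeds about $(4d+2)m\kappa\ln\kappa$. We determine the overlap that is needed under the same assumptions. For $d>1$ and any fixed, sufficiently large bound on the density of the graph, the least overlap that guarantees convergence is asymptotic to $\frac{d+2}{4}m\sqrt\kappa\ln\kappa$. For quadratic objective functions it is asymptotic to $\frac{d+1}{4}m\sqrt\kappa\ln\kappa$, so quadratic problems are not the worst case. We also obtain a convergence rate in $\ell^p$, $1\le p\le\infty$, that is optimal up to a factor $R^{\epsilon}$ when $R\ge 2m\sqrt\kappa$.
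\end{abstract}

\maketitle

\section{Introduction}

Estimation and control tasks on sensor networks and power grids often lead to a problem
\begin{equation}\label{problem}
\min_{\vx\in\bR^V}\Big\{F(\vx)=\sum_{i\in V}f_i(\vx)\Big\}
\end{equation}
on a large graph $\cG=(V,E)$, where $f_i$ involves only the variables within distance $m$ of the vertex $i$. The divide-and-conquer (DAC) algorithm of Emirov, Song and Sun \cite{ESS21} solves \eqref{problem} without a central server. Each fusion center governs a set of vertices, minimizes $F$ over a region that extends this set by at least $R$ steps, and keeps the part of the solution that it governs. The overlap $R$ determines the size of the subproblems and the range of communication, so one wants to know how small it can be.

Suppose that balls of radius $r$ have at most $D_1(r+1)^d$ vertices and that $F$ has condition number $\kappa$. The main theorem of \cite{ESS21}, Theorem 4.1 there, states that a DAC step contracts the error in every $\ell^p$ by the factor
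\begin{equation}\label{oldrate}
\delta_R=\frac{D_1\,d!\,(2m)^d\kappa^2}{(\kappa-1)|\ln(1-1/\kappa)|^d}\,(R+2)^d\Big(1-\frac1\kappa\Big)^{R/(2m)},
\end{equation}
provided that $\delta_R<1$. For large $\kappa$ this requires $R\ge(4d+2+o(1))m\kappa\ln\kappa$.

For quadratic $F$, the DAC algorithm is the restricted additive Schwarz iteration of Cai and Sarkis \cite{CS99}, whose convergence for $M$-matrices was proved by Frommer and Szyld \cite{FS01}. For positive definite systems on graphs, Shin, Zavala and Anitescu \cite{SZA20} obtained a rate that decreases geometrically with the overlap, with ratio $(\kappa-1)/(\kappa+1)$ per bandwidth. Constrained problems are treated in \cite{SAZ20,ESS25}, and the rate in \cite{ESS25} again contains the factor $(R+2)^d$. The better ratio $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is familiar from the work of Demko, Moss and Smith \cite{DMS84} on inverses of band matrices, and it was used for the sensitivity of network problems in \cite{Brown20}. These works suggest that $\sqrt\kappa$ is the right length scale for the overlap. They do not tell how the errors of many subproblems accumulate on a graph of dimension $d$, and this accumulation affects the required overlap to leading order.

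In this paper we show that, for $d>1$ and $D_1\ge2^{d+5}m$, the least overlap that guarantees convergence is
\[
\Big(\frac{d+2}{4}+o(1)\Big)m\sqrt\kappa\ln\kappa\ \text{ in general},\qquad
\Big(\frac{d+1}{4}+o(1)\Big)m\sqrt\kappa\ln\kappa\ \text{ for quadratic }F,
\]
see Theorem \ref{critical.thm}. Of the four bounds involved, the general upper bound is an application of the Chebyshev method of \cite{DMS84}. The quadratic upper bound uses the fact that all subproblems share one matrix, so that only a small portion of them can be close to the worst case together. For the two lower bounds we turn circuits of nonexpansive maps into convex objective functions. A nonlinear circuit can send its signal toward whichever fusion center is solving its subproblem, and this accounts for the gap between the two constants.

Section \ref{prelim.sec} fixes the assumptions and recalls the algorithm. The convergence theorems are stated in Section \ref{upper.sec}. The lower bounds and the critical overlap are the subject of Section \ref{lower.sec}, and Section \ref{proof.sec} contains the proofs.

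\section{Preliminaries}\label{prelim.sec}

We work in the setting of \cite{ESS21}.

\subsection{Graphs of polynomial growth}
Let $\cG=(V,E)$ be finite, connected and undirected, with geodesic distance $\rho$ and balls $B(i,r)=\{j:\rho(i,j)\le r\}$. Distances to the empty set are infinite.

\begin{assumption}\label{graph.assump}
$\#B(i,r)\le D_1(r+1)^d$ for all $i\in V$ and $r\ge0$.
\end{assumption}

One may take for $d$ and $D_1$ the Beurling dimension and density of $\cG$, but we do not require them to be minimal. For a set $W$, we write $\one_W$ for its indicator vector and $\mI_W$ for the coordinate projection onto it, and we put $\one_i=\one_{\{i\}}$. The geodesic-width $\omega(\mA)$ of a matrix is the largest $\rho(i,j)$ with $A(i,j)\ne0$.

\subsection{Objective functions}
Let $m\ge1$ be an integer and $0<c<L$.

\begin{assumption}\label{local.assump}
Each $f_i$ is continuously differentiable and is a function of $x(j)$, $j\in B(i,m)$.
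\end{assumption}

\begin{assumption}\label{global.assump}
For all $\vx,\vy$ we have $\nabla F(\vx)-\nabla F(\vy)=\mPhi(\vx,\vy)(\vx-\vy)$, where $\mA=\mPhi(\vx,\vy)$ satisfies
\begin{equation}\label{class}
\mA=\mA^T,\qquad \omega(\mA)\le2m,\qquad c\mI\preceq\mA\preceq L\mI.
\end{equation}
\end{assumption}

Then $F$ has a unique minimizer $\hat\vx$. If $F$ is quadratic, its Hessian satisfies \eqref{class}, and we take $\mPhi$ to be the Hessian.

\subsection{Fusion centers and the DAC algorithm}
Let $R\ge1$ be an integer. Every fusion center $\lambda\in\Lambda$ has a governing set $D_\lambda$ and an extended neighbor $D_{\lambda,R}\supset D_\lambda$. The governing sets partition $V$, and
\begin{equation}\label{overlap}
\rho(D_\lambda,V\setminus D_{\lambda,R})>R,\qquad\lambda\in\Lambda.
\end{equation}
Starting from any $\vx^0$, the DAC algorithm computes
\begin{equation}\label{dac}
\vz^n_\lambda=\arg\min\{F(\vz):\ \vz=\vx^n\text{ on }V\setminus D_{\lambda,R}\},\qquad
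\vx^{n+1}=\sum_{\lambda\in\Lambda}\mI_{D_\lambda}\vz^n_\lambda .
\end{equation}
An \emph{admissible problem} consists of a graph, objective functions and fusion centers that satisfy Assumptions \ref{graph.assump}--\ref{global.assump} and \eqref{overlap}. Throughout the paper,
\[
\kappa=\frac Lc,\quad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad h=\lceil\sqrt\kappa\,\rceil,\quad
k=\Big\lfloor\frac R{2m}\Big\rfloor+1,\quad \bar R=R+1+2mh,
\]
and $C_d=\sum_{s\ge0}(s+1)^de^{-2s}$. Note that $q^h\le e^{-2}$ and $2m(k-1)\le R<2mk$.

\section{Exponential convergence of the DAC algorithm}\label{upper.sec}

Our first theorem applies to all admissible problems.

\begin{theorem}\label{general.thm}
Set
\[
\gamma_R=4C_d\sqrt{D_1}\;\kappa^{1/2}\bar R^{d/2}q^k .
\]
For every admissible problem and every $n\ge1$, the iterates \eqref{dac} satisfy
\begin{align*}
\|\vx^n-\hat\vx\|_p&\le\gamma_R^n\|\vx^0-\hat\vx\|_p,&&2\le p\le\infty,\\
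\|\vx^n-\hat\vx\|_p&\le\big(D_1(n\bar R)^d\big)^{1/p-1/2}\gamma_R^n\|\vx^0-\hat\vx\|_p,&&1\le p<2.
\end{align*}
\end{theorem}

Taking $n=1$ shows that each step multiplies the error by at most $(D_1\bar R^d)^{1/2}\gamma_R$ in every $\ell^p$. For the parameters $m=1$, $\kappa=121$, $d=2$, $D_1=7.6116$ of the least squares example in \cite{ESS21}, the condition $\delta_R<1$ requires $R>8000$, while $\gamma_{112}<1$.

For quadratic objective functions the factor $\kappa^{1/2}$ can be reduced.

\begin{theorem}\label{quadratic.thm}
There is a constant $C$, depending only on $d,D_1$ and $m$, with the following property. Let $\kappa\ge4$ and $R\ge8mh$, and set
\[
\tilde\gamma_R=C\,\kappa^{1/4}(\ln\kappa)^{1/2}R^{d/2}q^k .
\]
For every admissible problem with quadratic $F$, all $n\ge1$ and $1\le p\le\infty$,
\[
\|\vx^n-\hat\vx\|_p\le\big(D_1(n\bar R)^d\big)^{|1/p-1/2|}\,\tilde\gamma_R^{\,n}\,\|\vx^0-\hat\vx\|_p .
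\]
\end{theorem}

Both proofs rest on a number $\tau_{\mA}(i)$ that measures how strongly the data outside $B(i,R)$ can influence the vertex $i$. Theorem \ref{general.thm} uses a bound for each $\tau_{\mA}(i)$. The key to Theorem \ref{quadratic.thm} is Lemma \ref{trace.lem}, which bounds sums of these numbers by traces of matrices of small rank and gains a factor of order $\kappa^{-1/2}\ln\kappa$.

Theorem \ref{quadratic.thm} also gives the local rate for $F\in C^2$. By the implicit function theorem, the map $\vx^n\mapsto\vx^{n+1}$ is then differentiable, and its derivative at $\hat\vx$ is the iteration matrix for the Hessian $\nabla^2F(\hat\vx)$. Hence $\|\vx^{n+1}-\hat\vx\|_2\le(\tilde\gamma_R+o(1))\|\vx^n-\hat\vx\|_2$ as $\vx^n\to\hat\vx$.

\section{Lower bounds and the critical overlap}\label{lower.sec}

The next theorem provides problems on which the iterates are known exactly.

\begin{theorem}\label{lower.thm}
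Let $d>1$, $D_1\ge2^{d+5}m$, $0<c<L$, $R\ge2m$ and $\epsilon>0$. There are admissible problems, on graphs of arbitrarily large order, with $\hat\vx=\mathbf 0$ and an initial vector $\vx^0\ne\mathbf 0$ such that $\vx^n=\sigma^n\vx^0$ for all $n\ge0$, where
\begin{equation}\label{lower.general}
\sigma\ge C(d,\epsilon)^{-1}\,\kappa^{1/2}k^{d/2-\epsilon}q^k .
\end{equation}
There are also such problems with quadratic $F$ and
\begin{equation}\label{lower.quadratic}
\sigma\ge C(d)^{-1}\,\kappa^{1/2}k^{(d-1)/2}q^k .
\end{equation}
The positive constants $C(d,\epsilon)$ and $C(d)$ depend only on their arguments.
\end{theorem}

Thus for $R\ge2m\sqrt\kappa$ the rate $\gamma_R$ is optimal up to a factor $O(R^\epsilon)$, uniformly in $\kappa$ and in any norm. When $\sigma>1$, damping does not help, since a step of relative length $\theta>0$ multiplies the error by $1+\theta(\sigma-1)$.

Fix $d,D_1$ and $m$. Let $R_*(\kappa)$ be the least $R$ such that \eqref{dac} converges to $\hat\vx$ for every admissible problem with $L/c=\kappa$ and every $\vx^0$. Let $R_*^{\rm quad}(\kappa)$ be the same quantity for quadratic $F$. Our main result determines both.

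\begin{theorem}\label{critical.thm}
Let $d>1$ and $D_1\ge2^{d+5}m$. Then
\[
\lim_{\kappa\to\infty}\frac{R_*(\kappa)}{m\sqrt\kappa\ln\kappa}=\frac{d+2}4
\qquad\text{and}\qquad
\lim_{\kappa\to\infty}\frac{R_*^{\rm quad}(\kappa)}{m\sqrt\kappa\ln\kappa}=\frac{d+1}4 .
\]
\end{theorem}

In particular, Theorem \ref{quadratic.thm} fails for general $F$, although each single subproblem behaves exactly like a quadratic one, see \eqref{linearize}. It is therefore out of reach of arguments that estimate the subproblems separately and then count how often they overlap.

We point out the limits of these results. The examples in Theorem \ref{lower.thm} use extended neighbors that satisfy \eqref{overlap}, as \cite[Theorem 4.1]{ESS21} allows, but are not balls. Particular graphs or particular choices of fusion centers may need less overlap. The nonquadratic examples have Lipschitz gradients but need not be $C^2$. Finally, for quadratic $F$ with $\kappa$ fixed and $R\to\infty$, we only locate the optimal power of $R$ between $(d-1)/2$ and $d/2$.

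\section{Proofs}\label{proof.sec}

\subsection{Proof of Theorem \ref{general.thm}}

Let $\mA$ satisfy \eqref{class}, and write $\|\vw\|_{\mA}^2=\vw^T\mA\vw$. For $U\subset V$, put
\[
\cH_U=\{\vw:\ \mA\vw=\mathbf 0\text{ on }U\},
\]
and let $\mP_U$ be the $\mA$-orthogonal projection onto $\cH_U$. The $\mA$-orthogonal complement of $\cH_U$ consists of the vectors supported in $U$. Hence $\mP_U\ve$ is the unique element of $\cH_U$ that agrees with $\ve$ outside $U$. The first lemma is a version of the argument in \cite{DMS84}.

\begin{lemma}\label{cheb.lem}
If $n\ge0$ and $\rho(\supp\vu,\ \supp\ve\setminus U)>2m(n-1)$, then
\[
|\vu^T\mP_U\ve|\le2q^n\|\vu\|_{\mA^{-1}}\|\ve\|_{\mA}.
\]
\end{lemma}

\begin{proof}
Set $\vw=\mP_U\ve$, $Y=\supp\ve\setminus U$ and $\mB=\mI_{U\cup Y}\mA\mI_{U\cup Y}$. The vector $\vw$ is supported in $U\cup Y$. On the space of such vectors, $\mB$ has spectrum in $[c,L]$ and has the same quadratic form as $\mA$. As $\mB\vw$ is supported in $Y$, we have $\vu^T\mB^j\vw=0$ for $1\le j\le n$. Let $T$ be the Chebyshev polynomial of degree $n$ for $[c,L]$, normalized by $T(0)=1$, so that $|T|\le2q^n$ on $[c,L]$. Then $\vu^T\vw=\vu^TT(\mB)\vw$ and $\|T(\mB)\vw\|_{\mA}\le2q^n\|\vw\|_{\mA}\le2q^n\|\ve\|_{\mA}$.
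\end{proof}

The positive semidefinite matrix $\mG_U=\mP_U\mA^{-1}\mP_U^T$ satisfies
\begin{equation}\label{G.def}
\vu^T\mG_U\vu=\|\mP_U^T\vu\|_{\mA^{-1}}^2=\max\{(\vu^T\vw)^2:\ \vw\in\cH_U,\ \|\vw\|_{\mA}\le1\}.
\end{equation}
So $\mG_U$ decreases as $U$ grows, and Lemma \ref{cheb.lem} gives
\begin{equation}\label{G.bound}
\vu^T\mG_U\vu\le4c^{-1}q^{2n}\|\vu\|_2^2\quad\text{if }\rho(\supp\vu,V\setminus U)>2m(n-1).
\end{equation}
In particular,
\begin{equation}\label{tau.def}
\tau_{\mA}(i):=\one_i^T\mG_{B(i,R)}\one_i\le4c^{-1}q^{2k},\qquad i\in V.
\end{equation}
For $s\ge0$ put $r_s=R+2mh(s+1)$, and note that $r_s+1\le(s+1)\bar R$.

\begin{lemma}\label{point.lem}
If $B(i,R)\subset U$, then for every $\ve$,
\[
|(\mP_U\ve)(i)|\le2\sqrt{L\tau_{\mA}(i)}\sum_{s\ge0}e^{-2s}\|\mI_{B(i,r_s)}\ve\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\vu=\mP_{B(i,R)}^T\one_i$. Then $\|\vu\|_{\mA^{-1}}^2=\tau_{\mA}(i)$, and $(\mP_U\ve)(i)=\vu^T\mP_U\ve$ because $\cH_U\subset\cH_{B(i,R)}$. If $\rho(i,j)>R+2m$, then $\one_j\in\cH_{B(i,R)}$, and so $u(j)=\one_i^T\one_j=0$. Write $\ve=\sum_s\ve_s$, with $\ve_0$ supported in $B(i,r_0)$ and $\ve_s$ supported in $B(i,r_s)\setminus B(i,r_{s-1})$ for $s\ge1$. The supports of $\vu$ and $\ve_s$ are at distance greater than $2m(hs-1)$. Apply Lemma \ref{cheb.lem} to $\ve_s$ with $n=hs$, and use $q^{hs}\le e^{-2s}$ and $\|\ve_s\|_{\mA}\le\sqrt L\|\ve_s\|_2$.
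\end{proof}

\begin{lemma}\label{iterate.lem}
Consider an admissible problem. Suppose that $\bar\tau:V\to[0,\infty)$ and $\Gamma>0$ satisfy $\tau_{\mPhi(\vx,\vy)}\le\bar\tau$ for all $\vx,\vy$, and
\[
4L\sum_{i\in B(j,r_s)}\bar\tau(i)\le\Gamma^2(s+1)^d,\qquad j\in V,\ s\ge0.
\]
Then for $n\ge1$ and $1\le p\le\infty$,
\[
\|\vx^n-\hat\vx\|_p\le\big(D_1(n\bar R)^d\big)^{|1/p-1/2|}(C_d\Gamma)^n\|\vx^0-\hat\vx\|_p .
\]
If $\bar\tau$ is constant and $p\ge2$, the first factor on the right can be omitted.
\end{lemma}

\begin{proof}
Put $\ve^n=\vx^n-\hat\vx$. For $U=D_{\lambda,R}$ and $\mA=\mPhi(\vz_\lambda^n,\hat\vx)$, the vector $\mA(\vz^n_\lambda-\hat\vx)=\nabla F(\vz^n_\lambda)$ vanishes on $U$. Hence
\begin{equation}\label{linearize}
\vz^n_\lambda-\hat\vx=\mP_U\ve^n .
\end{equation}
For a matrix $\mN$ with nonnegative entries, let $[\mN]\ve$ have entries $(\sum_jN(i,j)e(j)^2)^{1/2}$. The map $[\mN]$ is sublinear and monotone in $|\ve|$, and $[\mN][\mN']=[\mN\mN']$. Let $N_s(i,j)=4L\bar\tau(i)$ if $\rho(i,j)\le r_s$, and $N_s(i,j)=0$ otherwise. By \eqref{overlap}, \eqref{linearize} and Lemma \ref{point.lem}, $|\ve^{n+1}|\le\sum_se^{-2s}[\mN_s]\ve^n$ entrywise. Therefore
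\begin{equation}\label{expand}
|\ve^n|\le\sum_{s_1,\dots,s_n\ge0}e^{-2(s_1+\dots+s_n)}[\mN_{s_n}\cdots\mN_{s_1}]\ve^0 .
\end{equation}

Fix $s_1,\dots,s_n$, and put $\mN=\mN_{s_n}\cdots\mN_{s_1}$ and $\Pi=\prod_t(s_t+1)^d$. The column sums of $\mN$ are at most $\Sigma=\Gamma^{2n}\Pi$. Since $\omega(\mN)+1\le n\bar R\prod_t(s_t+1)$, each row and column has at most $\nu=D_1(n\bar R)^d\Pi$ nonzero entries. For $p\le2$, H\"older's inequality gives
\[
\|[\mN]\ve\|_p^p\le\sum_j|e(j)|^p\sum_iN(i,j)^{p/2}\le\nu^{1-p/2}\Sigma^{p/2}\|\ve\|_p^p .
\]
For $p\ge2$, the row sums are at most $\nu\Sigma$, so by interpolation $\mN$ has norm at most $\nu^{1-2/p}\Sigma$ on $\ell^{p/2}$. In both cases
\[
\|[\mN]\ve\|_p\le\nu^{|1/p-1/2|}\Sigma^{1/2}\|\ve\|_p\le\big(D_1(n\bar R)^d\big)^{|1/p-1/2|}\Gamma^n\Pi\|\ve\|_p .
\]
If $\bar\tau$ is constant, the row sums are also at most $\Sigma$, and $\nu$ is not needed for $p\ge2$. Summation in \eqref{expand} completes the proof.
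\end{proof}

\begin{proof}[Proof of Theorem \ref{general.thm}]
By \eqref{tau.def} and Assumption \ref{graph.assump}, Lemma \ref{iterate.lem} applies with $\bar\tau=4q^{2k}/c$ and $\Gamma^2=16\kappa q^{2k}D_1\bar R^d$.
\end{proof}

\subsection{Proof of Theorem \ref{quadratic.thm}}

We show that \eqref{tau.def} can be improved on average. The random partition in the proof is due to Calinescu, Karloff and Rabani \cite{CKR05}, and its analysis by ratios of volumes follows Mendel and Naor \cite{MN07}.

\begin{lemma}\label{trace.lem}
Let $\mA$ satisfy \eqref{class}, $\kappa\ge4$ and $R\ge8mh$. For $X\subset V$, put $X'=\{i:\rho(i,X)\le8mh\}$. Then
\[
\sum_{i\in X}\tau_{\mA}(i)\le\frac{4e^{48}q^{2k}}{c}\cdot\frac{\ln\big(D_1(4mh+1)^d\big)}{h}\,\#X' .
\]
\end{lemma}

\begin{proof}
Let $W\ne\emptyset$ have $\rho$-diameter at most $8mh$, and set
\[
\partial W=\{i\in W:B(i,2m)\not\subset W\},\qquad U=\bigcap_{i\in W}B(i,R).
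\]
Then $W\subset U$ and $\rho(W,V\setminus U)>R-8mh\ge2m(k-4h-1)$. By \eqref{G.bound}, the matrix $\mI_W\mG_U\mI_W$ has norm at most $4q^{2k-8h}/c$. Here $q^{-8h}\le\exp\big(16(\sqrt\kappa+1)/(\sqrt\kappa-1)\big)\le e^{48}$.

Suppose that $\vw\in\cH_U$ vanishes on $\partial W$. Then its restriction to $W\setminus\partial W$ is annihilated by the corresponding principal submatrix of $\mA$, so $\vw$ vanishes on $W$. Thus $\dim\mI_W\cH_U\le\#\partial W$. The columns of $\mG_U$ belong to $\cH_U$, and hence $\mI_W\mG_U\mI_W$ has rank at most $\#\partial W$. By the monotonicity in \eqref{G.def},
\begin{equation}\label{cluster}
\sum_{i\in W}\tau_{\mA}(i)\le\operatorname{tr}(\mI_W\mG_U\mI_W)\le4e^{48}c^{-1}q^{2k}\,\#\partial W .
\end{equation}

Now choose $t\in\{1,\dots,h\}$ and an ordering of $V$, uniformly and independently. Assign every $i\in V$ to the first vertex of $B(i,2m(2t-1))$. Grouping the vertices with the same assignment gives a partition into clusters of diameter at most $8mh$. If the first vertex of $B(i,4mt)$ lies in $B(i,4m(t-1))$, then all of $B(i,2m)$ is assigned to it. So, with $v_t=\#B(i,4mt)$, the probability that $i\in\partial W$ for its own cluster $W$ is at most
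\[
\frac1h\sum_{t=1}^h\Big(1-\frac{v_{t-1}}{v_t}\Big)\le\frac1h\sum_{t=1}^h\ln\frac{v_t}{v_{t-1}}\le\frac{\ln\big(D_1(4mh+1)^d\big)}h .
\]
The clusters that meet $X$ lie in $X'$. Sum \eqref{cluster} over them and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quadratic.thm}]
Let $\mA$ be the Hessian of $F$. Use Lemma \ref{trace.lem} with $X=B(j,r_s)$, and observe that $r_s+8mh+1\le3(s+1)R$. Lemma \ref{iterate.lem} then applies with $\bar\tau=\tau_{\mA}$ and
\[
\Gamma^2=16e^{48}\,\frac\kappa h\,\ln\big(D_1(4mh+1)^d\big)\,D_1(3R)^dq^{2k}.
\]
This is at most $\kappa^{1/2}(\ln\kappa)R^dq^{2k}$ times a constant depending on $d,D_1,m$.
\end{proof}

\subsection{Proof of Theorem \ref{lower.thm}}

We first reduce the theorem to the existence of certain circuits, and then construct them. Throughout, $d>1$, $[M]=\{1,\dots,M\}$, and norms are Euclidean.

A \emph{circuit} consists of finite disjoint layers of nodes $X_1,\dots,X_n$ and of gates between consecutive layers. A gate $(I,O,\phi)$ between $X_t$ and $X_{t+1}$ has inputs $I\subset X_t$ with $1\le\#I\le4$, outputs $O\subset X_{t+1}$ with $\#O\le4$, and a $1$-Lipschitz map $\phi:\bR^I\to\bR^O$ with $\phi(\theta\vu)=\theta\phi(\vu)$ for $\theta\ge0$. Each node of $X_t$ is an input of exactly one such gate, and each node of $X_{t+1}$ is an output of exactly one. An identity gate passes on a single value, and a gate with $O=\emptyset$ discards its inputs. Composing the layers gives a map $\Psi:\bR^{X_1}\to\bR^{X_n}$. Two nodes are adjacent if they belong to a common gate. The circuit is \emph{orthogonal} if all maps $\phi$ are orthogonal linear maps.

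We call a circuit \emph{closed} if it is connected and its inputs $X_1$ and outputs $X_n$ are indexed by the same set $[M]$. Its \emph{chain} is the two-sided infinite sequence of its copies, with output $a$ of each copy joined to input $a$ of the next by an identity gate. A closed circuit has
\begin{itemize}
\item \emph{density} $P$ if, for every $r\ge1$, each connected set of nodes in $r$ consecutive layers of the chain has at most $Pr^d$ elements;
\item \emph{gain} $g>0$ if for each $a\in[M]$ there is $S_a\subset[M]$ with $\Psi(\one_{S_a})(a)=g$.
\end{itemize}

The next lemma replaces a gate by a convex function. For identity gates it gives the terms of Nesterov's tridiagonal example \cite{Nes04}. Prescribing the gradients of a worst-case function is in the spirit of \cite{THG17}.

\begin{lemma}\label{gate.lem}
For every gate there is a convex function $f$ on $\bR^I\times\bR^O$ with $1$-Lipschitz gradient such that
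\[
\nabla f(\vu,q\phi(\vu))=\frac{1-q}2\,(\vu,-\phi(\vu)),\qquad\vu\in\bR^I .
\]
If $\phi$ is orthogonal, $f$ can be taken quadratic.
\end{lemma}

\begin{proof}
For orthogonal $\phi$, take $f(\vu,\vv)=\frac14\|\phi(\vu)-\vv\|^2$. In general, put $\zeta(\vu)=(\|\vu\|^2-\|\phi(\vu)\|^2)^{1/2}$ and $\psi=(\phi,\zeta)$, so that $\|\psi(\vu)\|=\|\vu\|$. The Lipschitz inequality at the points $\theta\vu$ and $\vu'/\theta$ reads
\[
2\vu^T\vu'-2\phi(\vu)^T\phi(\vu')\le\theta^2\zeta(\vu)^2+\theta^{-2}\zeta(\vu')^2 .
\]
Taking the infimum over $\theta>0$ gives $\vu^T\vu'\le\psi(\vu)^T\psi(\vu')$.

Let $\mathcal C$ be the closed convex cone generated by the vectors $(\vu,\psi(\vu))$. We have shown that $(\vu,-\psi(\vu))$ lies in the polar cone of $\mathcal C$ and is orthogonal to $(\vu,\psi(\vu))$. Hence in the decomposition
\[
(\vu,q\psi(\vu))=\tfrac{1+q}2(\vu,\psi(\vu))+\tfrac{1-q}2(\vu,-\psi(\vu))
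\]
the first term is the projection onto $\mathcal C$. The second is therefore the gradient at this point of $f_0=\frac12\operatorname{dist}(\cdot,\mathcal C)^2$, a convex function with $1$-Lipschitz gradient. Define
\[
f(\vu,\vv)=\min_{t\in\bR}\Big\{f_0(\vu,\vv,t)+\frac{1-q}{4q}t^2\Big\}.
\]
This function is convex, and $\frac12\|\cdot\|^2-f$ is convex as a supremum of convex functions. So $f$ has a $1$-Lipschitz gradient. At $(\vu,q\phi(\vu))$, the derivative in $t$ vanishes for $t=q\zeta(\vu)$. Thus $\nabla f$ at this point equals the partial gradient of $f_0$ at $(\vu,q\psi(\vu))$, as required.
\end{proof}

\begin{lemma}\label{realize.lem}
Let $D_1\ge2^{d+5}m$, and suppose that a closed circuit has $k-1$ layers, density $4$ and gain $g$. Then there are admissible problems of arbitrarily large order with $\hat\vx=\mathbf 0$ and $\vx^n=\sigma^n\vx^0\ne\mathbf 0$, where
\[
\sigma=\frac{g\,q^k}{2(1-q^2)}\ge\frac18\,g\sqrt\kappa\,q^k .
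\]
If the circuit is orthogonal, $F$ is quadratic.
\end{lemma}

\begin{proof}
\emph{The graph.} Take $J\ge4$ copies of the circuit, indexed by $j\in\mathbb Z/J\mathbb Z$. Between copies $j$ and $j+1$ place new vertices $\xi_{j,a},\eta_{j,a}$, $a\in[M]$, which we call junction $j$. The \emph{cells} of copy $j$ are the sets $I\cup O$ of its gates, the entry cells $\{\xi_{j-1,a},\eta_{j-1,a},\text{input }a\}$ and the exit cells $\{\text{output }a,\xi_{j,a},\eta_{j,a}\}$. For each cell add a hub, and join it to every member of the cell by a path of length $m$. These are all the edges of $\cG$. The graph is connected, and every vertex belongs to at most two cells. A path between distinct junctions must cross $k$ successive layers of cells, so it has length at least $2mk>R$.

To count a ball of integer radius $r$, lift it to the analogous graph with $j\in\mathbb Z$, and map that graph to the chain as follows. Nodes are fixed. The hub and inner path vertices of a gate go to one of its inputs. The pair $\xi_{j,a},\eta_{j,a}$, with the hubs and inner path vertices of its two cells, goes to output $a$ of copy $j$. This map is at most $8m$-to-one, and it sends adjacent vertices to equal or adjacent nodes. So the ball has at most $8m\cdot4(2r+1)^d\le D_1(r+1)^d$ vertices.

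\emph{The objective function.} On each junction use the orthonormal coordinates
\[
y_{j,a}=\frac{x(\xi_{j,a})-x(\eta_{j,a})}{\sqrt2},\qquad z_{j,a}=\frac{x(\xi_{j,a})+x(\eta_{j,a})}{\sqrt2}.
\]
Attach to each gate the function from Lemma \ref{gate.lem}. To the entry and exit cells of copy $j$ attach
\[
f^{\rm in}=\tfrac14\big(\sqrt{1-q}\,v-\sqrt{1+q}\,y_{j-1,a}\big)^2,\qquad
f^{\rm out}=\tfrac{1-q}4\big(\sqrt{1+q}\,v-\sqrt{1-q}\,z_{j,a}\big)^2,
\]
where $v$ is the variable at the node of the cell. All these functions are convex, with $1$-Lipschitz gradients that vanish at the origin. Let
\[
F(\vx)=\frac c2\|\vx\|^2+\frac{L-c}2\sum_{\text{cells}}f .
\]
Assumption \ref{local.assump} holds if we assign $\frac c2x(i)^2$ to the vertex $i$ and the term of each cell to its hub. Given two points and a cell, let $\vu$ be the difference of the points on the cell and $\vg$ the difference of the gradients of its function $f$. Cocoercivity \cite[Theorem 2.1.5]{Nes04} gives $\|\vg\|^2\le\vg^T\vu$. So $\mB=\vg\vg^T/(\vg^T\vu)$, with $\mB=\mathbf 0$ if $\vg=\mathbf 0$, satisfies $\mB\vu=\vg$ and $\mathbf 0\preceq\mB\preceq\mI$. Assumption \ref{global.assump} follows with $\mPhi=c\mI+\frac{L-c}2\sum_{\text{cells}}\mB$. Also $\hat\vx=\mathbf 0$.

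\emph{The local minimizers.} Apart from the terms $\frac c2x(i)^2$ at hubs and inner path vertices, $F$ is a sum of strongly convex functions $F_j$ of disjoint groups of variables. The variables of $F_j$ are $\vy_{j-1}=(y_{j-1,a})_a$, those at the nodes of copy $j$, and $\vz_j=(z_{j,a})_a$. Let $S\subset[M]$ and $\theta\ge0$. We claim that the minimizer of $F_j$ under the constraints $y_{j-1,b}=\theta$, $b\in S$, has
\begin{equation}\label{transfer}
\vz_j=\frac{q^k}{1-q^2}\,\theta\,\Psi(\one_S).
\end{equation}
Put $\beta=q/\sqrt{1-q^2}$ and $\vy_{j-1}=\theta\one_S$. Give the first layer the values $\beta\vy_{j-1}$, give the outputs of each gate $q$ times the image of its input values, and let $\vz_j$ be $\beta$ times the last layer. There are $k-2$ layers of gates, so \eqref{transfer} holds at this point.

Consider a node with value $v$. By Lemma \ref{gate.lem} and direct differentiation of $f^{\rm in}$ and $f^{\rm out}$, the function of the preceding cell has partial derivative $-\frac{1-q}{2q}v$ at this node, and that of the following cell has partial derivative $\frac{1-q}2v$. Their sum is $-\frac{(1-q)^2}{2q}v$. Likewise $\partial f^{\rm out}/\partial z_{j,a}=-\frac{(1-q)^2}{2q}z_{j,a}$. Since
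\[
\frac{L-c}2\cdot\frac{(1-q)^2}{2q}=c,
\]
the derivatives of $F_j$ in all these variables vanish. For $b\notin S$ the derivative in $y_{j-1,b}$ also vanishes, because both arguments of $f^{\rm in}$ are zero. This proves the claim.

\emph{The iteration.} Let $V_j$ consist of the cells of copy $j$ with their hubs and paths. Make every vertex $i$ a fusion center with $D_i=\{i\}$. For $i\in V_j\setminus V_{j-1}$ let $D_{i,R}=V_{j-1}\cup V_j\cup V_{j+1}$, except that for $i=\xi_{j,a}$ we remove the pairs $\xi_{j-1,b},\eta_{j-1,b}$ with $b\in S_a$. Every path from $i$ to $V\setminus D_{i,R}$ meets two distinct junctions, so \eqref{overlap} holds. No set $D_{i,R}$ separates a pair, and hence each subproblem splits according to the functions $F_j$.

Let $\vx^0$ be the indicator vector of all vertices $\xi_{j,a}$, and suppose that $\vx^n=\theta\vx^0$ with $\theta>0$. If $i\in V_j\setminus V_{j-1}$ is not one of these vertices, its subproblem leaves $x(i)$ and all variables of $F_j$ and $F_{j+1}$ free, so $x^{n+1}(i)=0$. For $i=\xi_{j,a}$, all variables of $F_{j+1}$ are free, which gives $y_{j,a}=0$. The function $F_j$ is constrained by $y_{j-1,b}=\theta/\sqrt2$ for $b\in S_a$. By \eqref{transfer}, $x^{n+1}(i)=z_{j,a}/\sqrt2=\sigma\theta$. Thus $\vx^{n+1}=\sigma\vx^n$. Finally, $1/(1-q^2)=(\sqrt\kappa+1)^2/(4\sqrt\kappa)\ge\sqrt\kappa/4$.
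\end{proof}

The density and the number of layers can be adjusted as follows.

\begin{lemma}\label{stretch.lem}
Suppose that a closed circuit has $n$ layers and density $P$. For every integer $n'\ge n\lceil(2\cdot3^dP)^{1/(d-1)}\rceil$ there is a closed circuit with $n'$ layers, density $4$ and the same map $\Psi$. It is orthogonal if the given circuit is.
\end{lemma}

\begin{proof}
Let $l=\lfloor n'/n\rfloor$. Replace each layer by $l$ or $l+1$ copies joined by identity gates, so that there are $n'$ layers in all. Each old node becomes a string of nodes. Let $Z$ be a connected set in $r$ consecutive layers of the new chain. If $r<l$, these layers touch at most one layer of gates of the old chain. Then $Z$ lies on the strings attached to one old gate, and $\#Z\le4r$. If $r\ge l$, contracting the strings turns $Z$ into a connected set in at most $r/l+2\le3r/l$ old layers. Hence $\#Z\le(l+1)P(3r/l)^d\le r^d$.
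\end{proof}

For quadratic problems we use the butterfly network of the fast Walsh--Hadamard transform.

\begin{lemma}\label{butterfly.lem}
For every integer $b\ge1$ there is a closed orthogonal circuit with density $2$, gain $2^{b/2-1}$ and $O(2^{b/(d-1)})$ layers, where the implied constant depends only on $d$.
\end{lemma}

\begin{proof}
Index every layer by $\{0,1\}^b$, and start with one layer. For $t=1,\dots,b$, apply $(u,v)\mapsto(u+v,u-v)/\sqrt2$ to all pairs of indices that differ only in bit $t$. Let the outputs begin a stretch of $\lceil2^{t/(d-1)}\rceil$ layers joined by identity gates. The circuit is connected and $\Psi$ is the normalized Walsh--Hadamard matrix. Every row has at least $2^{b-1}$ entries equal to $2^{-b/2}$. Choosing exactly $2^{b-1}$ of them gives the gain.

Suppose that $r$ consecutive layers of the chain touch mixing steps for exactly $a$ different bits. A connected set in these layers has at most $2^ar$ nodes. If $a\ge2$, the layers contain $a-1$ complete stretches with distinct indices $t$, so $r\ge2^{(a-1)/(d-1)}$. In all cases $2^ar\le2r^d$.
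\end{proof}

The nonlinear circuit merges its inputs into a narrow bundle of nodes and then routes the bundle to one output. The address of this output is encoded in the set $S_a$.

\begin{lemma}\label{router.lem}
Let $s+1$ and $K$ be powers of two with $K\ge s+1\ge4$. There is a closed circuit with at most $K^{6+s/d}$ layers, density $K^{13}$ and gain $(6s+6)^{-s/2}K^{(s-2)/2}$.
\end{lemma}

\begin{proof}
Put $\mathcal I_0=\{0\}$ and $\mathcal I_t=\{t\}\times[K]$ for $1\le t\le s$. A \emph{bundle} is a family of $sK+1\le K^2$ nodes indexed by $\mathcal I_0\cup\dots\cup\mathcal I_s$. For an address $\alpha\in[K]^s$, let $\vu_\alpha$ be the indicator vector of $\{0,(1,\alpha_1),\dots,(s,\alpha_s)\}$. It has exactly one nonzero entry in each $\mathcal I_t$. Set $Q=K^4$. We use two kinds of blocks.

\emph{Mergers.} A merger maps $K$ bundles to $K^{-1/2}$ times their sum. It is built from $\log_2K$ layers of gates $(u,v)\mapsto(u+v)/\sqrt2$.

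\emph{Switches.} A switch for digit $t$ has one input bundle and $K$ output bundles. On input $\vu_\alpha$, it puts $(6s+6)^{-1/2}\vu_\alpha$ on bundle $\alpha_t$ and zero on the others. To build it, first use the gates $u\mapsto(u,u)/\sqrt2$ to make $2s+2$ copies of the input, each scaled by $(2s+2)^{-1/2}$. Reserve two copies for each $t'\in\{0,\dots,s\}$. From the first take the entry $w$ with index $0$ and the entries $u_a$ with indices $(t,a)$, $a\in[K]$. From the second take the entries $v_b$, $b\in\mathcal I_{t'}$. For one pair $(a,b)$ after another, apply the gate
\[
\vw=(u_a,v_b,w)\longmapsto\big(\vw-(\boldsymbol n^T\vw)_+\boldsymbol n,\ (\boldsymbol n^T\vw)_+\big),\qquad\boldsymbol n=(1,1,-1)/\sqrt3,
\]
and pass on all other values by identity gates. The first three outputs replace $u_a,v_b,w$. The fourth becomes entry $b$ of output bundle $a$. At the end discard the copies.

This gate is $1$-Lipschitz, since it only splits the coordinate $\boldsymbol n^T\vw$ into its negative and positive parts. Consider the input $\vu_\alpha$, and omit the common scale factor. As long as $(u_a,v_b)\ne(1,1)$, we have $u_a+v_b\le w=1$, so the gate changes nothing and emits zero. At the one pair with $u_a=v_b=1$, it emits $1/\sqrt3$ and leaves the values $(2/3,2/3,4/3)$. All later gates for this $t'$ again emit zero. So the switch acts as stated, and it maps zero to zero.

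Both blocks have at most $K^3+K+2\le Q$ layers and at most $3K^3\le Q$ nodes per layer.

\emph{Assembly.} Take a merger for every word $\pi$ over $[K]$ of length $|\pi|\le s-3$, and a switch for digit $|\pi|+1$ for every word with $|\pi|\le s-1$. Call $\pi$ the label of the block and $|\pi|$ its depth. Add identity gates so that a block of depth $t$ occupies exactly $Q\lceil K^{(s-t)/d}\rceil$ layers. Join the blocks by identity gates. Merger $\pi a$ feeds the $a$-th input bundle of merger $\pi$, the merger with the empty label feeds the switch with the empty label, and the $a$-th output bundle of switch $\pi$ feeds switch $\pi a$. The layers fall into $2s-2$ stages of depths $s-3,\dots,0,0,\dots,s-1$. Their number is at most $4sQK^{s/d}\le K^{6+s/d}$.

The input bundles are indexed by $[K]^{s-2}$ and the final output bundles by $[K]^s$. For each $\pi\in[K]^{s-2}$, choose $sK+1$ of the $K^2$ addresses that begin with $\pi$. Keep entry $0$ of the corresponding output bundles, and match these nodes with the nodes of input bundle $\pi$. Discard all other final outputs within their switches. The circuit is connected: every node is connected to an input, every input to the bundle entering the first switch, and that switch connects all entries of this bundle to entry $0$. If every input bundle carries $\vu_\alpha$, the first switch receives $K^{(s-2)/2}\vu_\alpha$. The output kept for the address $\alpha$ then equals $(6s+6)^{-s/2}K^{(s-2)/2}$, which is the stated gain.

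\emph{Density.} In the chain, the depths of consecutive stages differ by at most two, and of the labels of two adjacent blocks one is a prefix of the other. Let $Z$ be a connected set in $r$ consecutive layers. Let $\pi$ be a shortest label of a block that meets $Z$, and put $t=|\pi|$. By connectedness, the labels of all blocks that meet $Z$ begin with $\pi$. If all these blocks have depth at most $t+2$, then $\#Z\le K^2Qr$.

Otherwise $Z$ crosses a complete stage of depth $t+1$ or $t+2$, and so $r\ge r':=K^{(s-t-2)/d}$. Each copy of the circuit has at least $r'$ layers, so $Z$ meets at most $3r/r'$ copies. In a stage of depth $t'\ge t$, the blocks whose labels begin with $\pi$ have at most
\[
K^{t'-t}\cdot2Q^2K^{(s-t')/d}\le2Q^2K^{s-t}=2Q^2K^2(r')^d
\]
nodes. Hence $\#Z\le(3r/r')\cdot2s\cdot2Q^2K^2(r')^d\le12sK^{10}r^d\le K^{13}r^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower.thm}]
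Here $k\ge2$. By Lemma \ref{realize.lem}, it suffices to find closed circuits with $k-1$ layers, density $4$ and large enough gain. A single string of identity gates is orthogonal and has gain $1$. This covers any bounded range of $k$, so we may assume that $k$ is large in terms of $d$ and, for \eqref{lower.general}, of $\epsilon$. Below, $C$ depends only on $d$.

For \eqref{lower.quadratic}, Lemmas \ref{stretch.lem} and \ref{butterfly.lem} give an orthogonal circuit with gain $2^{b/2-1}$ whenever $k-1\ge C2^{b/(d-1)}$. For the largest such $b$, the gain is at least a constant times $k^{(d-1)/2}$.

For \eqref{lower.general}, put $\mu_s=s/d+6+13/(d-1)$. Fix $s\ge3$ such that $s+1$ is a power of two and $(s-2)/(2\mu_s)\ge d/2-\epsilon$. Lemmas \ref{stretch.lem} and \ref{router.lem} give a circuit with gain $(6s+6)^{-s/2}K^{(s-2)/2}$ whenever $K\ge s+1$ is a power of two and $k-1\ge CK^{\mu_s}$. For the largest such $K$, the gain is at least $k^{d/2-\epsilon}$ times a positive constant depending on $d$ and $\epsilon$.
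\end{proof}

\subsection{Proof of Theorem \ref{critical.thm}}

Fix $\beta>0$, let $R=\lceil\beta m\sqrt\kappa\ln\kappa\rceil$, and let $\kappa\to\infty$. Then $R\ge8mh$ eventually, and each of $R$, $\bar R$ and $k$ equals $\kappa^{1/2+o(1)}$. Since $\ln(1/q)=(2+o(1))/\sqrt\kappa$, we have $q^k=\kappa^{-\beta+o(1)}$. Therefore
\[
\gamma_R=\kappa^{(d+2)/4-\beta+o(1)},\qquad\tilde\gamma_R=\kappa^{(d+1)/4-\beta+o(1)} .
\]
By Theorems \ref{general.thm} and \ref{quadratic.thm}, for large $\kappa$ we have $R_*(\kappa)\le R$ if $\beta>(d+2)/4$, and $R_*^{\rm quad}(\kappa)\le R$ if $\beta>(d+1)/4$.

The right sides of \eqref{lower.general} and \eqref{lower.quadratic} equal $\kappa^{(d+2)/4-\epsilon/2-\beta+o(1)}$ and $\kappa^{(d+1)/4-\beta+o(1)}$. If $\beta<(d+2)/4$ and $\epsilon$ is small, the first exceeds one for large $\kappa$, and the iteration diverges on an admissible problem. A problem that is admissible for $R$ is admissible for every smaller overlap, so $R_*(\kappa)>R$. In the same way, $R_*^{\rm quad}(\kappa)>R$ for large $\kappa$ if $\beta<(d+1)/4$. \qed

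\end{document}
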